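\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{model}{Model}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Oi}{\mathcal{O}_i}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\textbf{Inferring trends in the presence and abundance of rare species from three visits per site}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trends of rare species are estimated from short, incomplete series of counts with many zeros. A recent proposal uses a zero-inflated Poisson log-normal model with one effect per site in each of its two parts. The number of parameters then grows with the number $n$ of sites, and we show that the variational estimator can converge to about twice the true presence trend.

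We remove both site effects exactly, whatever the latent covariance across years. This gives $\sqrt n$-consistent estimators and asymptotically valid confidence intervals, with no distributional or moment assumption on the site effects. For every pattern of missing years, we then determine the minimax rate. The abundance trend is estimable at rate $n^{-1/2}$ as soon as the years are connected by sites visited twice. The presence trend is estimable at this rate if and only if they are connected by sites visited three times. When only pairs of visits connect them, its rate is $n^{-1/2}\exp\{\Theta(\sqrt{\log n})\}$.

Finally, adding an independent Gaussian layer to the presence part generically destroys the identifiability of the presence trend.
\end{abstract}

\section{Introduction}

\paragraph{Context.}
A monitoring programme must tell whether a species is disappearing from sites, becoming less numerous where it remains, or both. This is difficult for rare species. A zero may or may not be an absence, sites differ in size by orders of magnitude, and many are visited only a few times.

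Bricout et al.\ \cite{B26} address this problem with a zero-inflated Poisson log-normal (ZI-PLN) model. They obtain their best imputations when each site has its own effects on presence and on abundance, and they base their trend and change-point tests on this specification. Their confidence intervals require the variational estimator to be consistent, which they leave open. With $2n$ site effects and a fixed number of years, this is an incidental parameter problem \cite{NS48}. Identifiability of the law of the whole table does not imply that any consistent estimator exists.

\paragraph{Related works.}
The PLN model \cite{AH89} has low-rank \cite{CMR18} and zero-inflated \cite{BCGM25} versions, which are fitted by variational methods. Each half of the incidental parameter problem has a classical solution. Conditioning removes a fixed effect from a logit model \cite{A73,C80} and from a Poisson model \cite{HHG84}, and the Poisson estimator remains valid for any multiplicative mean \cite{W99}. Neither solution applies here, because presence is not observed and the mean count is not multiplicative in a site term and a year term.

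The closest work is that of Kitazawa \cite{K14}, who, following \cite{MS11}, gives moment conditions for a zero-inflated Poisson model with fixed effects in both parts. That model has no latent layer, so the counts of an occupied site are independent and not overdispersed. Functional differencing \cite{Bo12} is the general framework for such conditions, and it has recently produced many of them \cite{HW20,DHW26}. Their existence is model-specific: for two binary outcomes, only the logit link allows $\sqrt n$-estimation \cite{C10}. We know of no consistent estimator, and of no lower bound, for the model of \cite{B26} with site effects.

We use the Cameron--Martin formula in the way it is used to compute the Palm distributions of log-Gaussian Cox processes \cite{CMW17}.

\paragraph{Our contribution.}
We construct statistics that measure the different presence patterns of a site with one common unknown weight (Proposition~\ref{prop:mom}). They yield estimating equations that are exactly unbiased at each site and have bounded moments however large the site is. Theorem~\ref{th:up} derives estimators and confidence intervals from them, with covariates and a latent covariance of any rank.

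Theorem~\ref{th:rate} gives the minimax rate of both trends for every pattern of missing years. It shows that a third visit is necessary for the parametric rate, and measures what is lost without it.

Two further results answer questions left by \cite{B26}. The variational estimator is inconsistent (Proposition~\ref{prop:vem}). The latent presence layer considered in their discussion cannot in general be combined with site effects, at least when it is independent of abundance (Proposition~\ref{prop:layer}).

\paragraph{Paper outline.}
Section~\ref{sec:model} presents the model and the two theorems. Section~\ref{sec:inf} constructs the estimators and proves Theorem~\ref{th:up}. Section~\ref{sec:low} proves Theorem~\ref{th:rate} and treats the latent presence layer. Three longer proofs are in the appendices.

\section{ZI-PLN model with site effects and partial observations}\label{sec:model}

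\subsection{Data and notations}

\paragraph{Partial observations.}
Site $i\in[n]=\{1,\dots,n\}$ is visited in the years $\Oi\subset[p]$, and $Y_{ij}$ is its count in year $j$. The number $p$ of years is fixed and $n\to\infty$. The \emph{design} $\Dcal$ is the family of visit patterns in use, each containing at least two years. Other sites are discarded. Let $\Qcal$ be the set of ordered pairs of distinct years that lie in a common pattern.

\paragraph{Covariates.}
The vector $x_{ij}\in\R^d$ contains year indicators and site-year covariates. Site covariates are absorbed by the site effects. We write $\Delta_{ijl}=x_{il}-x_{ij}$.

\paragraph{Ignorability.}
All statements are conditional on the patterns, the covariates and the site effects. The choice of visits may therefore depend on the site effects in any way. Given these, it must not depend on the yearly fluctuations.

\subsection{The model and its moments}

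\begin{model}\label{mod}
The sites are independent, and $Y_{ij}=U_{ij}N_{ij}$, where
\begin{itemize}
\item the $U_{ij}$ are independent Bernoulli$(\pi_{ij})$ variables, with $\logit\pi_{ij}=a_i+x_{ij}^\top\gamma$;
\item $Z_i\sim\Ncal(0,\Sigma)$ is independent of $U_i$, and $\Lambda_{ij}=\exp(b_i+x_{ij}^\top\beta+Z_{ij})$;
\item given $(U_i,Z_i)$, the $N_{ij}$ are independent Poisson$(\Lambda_{ij})$ variables.
\end{itemize}
The site effects $a_i,b_i$ are unknown real numbers.
\end{model}

This is the model used for trends in \cite{B26}, where $\Sigma=\mathbf C\mathbf C^\top$. We do not restrict the rank of $\Sigma=(\sigma_{jl})$. It will enter only through
\[
\rho_{jl}=\sigma_{jl}-\sigma_{jj},
\]
and we set $\alpha=(\beta,(\rho_{jl})_{(j,l)\in\Qcal})$, with the convention $\rho_{jj}=0$.

Write $(y)_r=y(y-1)\cdots(y-r+1)$ and
\[
g(x)=x^3e^{-x},\qquad h_{ij}(u)=\Esp\, g(e^u\Lambda_{ij}).
\]
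Fix a year $j\in\Oi$, which we call the \emph{anchor}. For $k\in\mathbb N^p$ supported in $\Oi\setminus\{j\}$ with $|k|=\sum_lk_l\le2$, and for $0<t<1$, define
\begin{align*}
T_{ij}^k(t)&=t^3\,(Y_{ij})_{3-|k|}\,(1-t)^{Y_{ij}-3+|k|}\prod_l(Y_{il})_{k_l},\\
\kappa_{ij}^k(\alpha)&=\sum_lk_l\Delta_{ijl}^\top\beta+\frac12\sum_{l,m}k_lk_m(\rho_{lm}-\rho_{lj}-\rho_{jm}).
\end{align*}

\begin{proposition}\label{prop:mom}
Under Model~\ref{mod}, and more generally for any law of $U_i$ independent of $(Z_i,N_i)$,
\[
\Esp\,T_{ij}^k(t)=\Prob\big(U_{il}=1\text{ for all }l\in\{j\}\cup\operatorname{supp}k\big)\;
e^{\kappa_{ij}^k(\alpha)}\;h_{ij}\Big(\log t+\sum_lk_l\rho_{jl}\Big).
\]
\end{proposition}

Thus multiplying by counts from other years only shifts the argument of $h_{ij}$ and changes a constant. Both changes are free of the site effects and can be undone.

\begin{proof}
Drop the index $i$. The statistic vanishes unless the species is present in all the years involved. If $N$ is Poisson$(\lambda)$, then $\Esp[(N)_r(1-t)^{N-r}]=\lambda^re^{-t\lambda}$. On the event of presence, the conditional expectation of $T_j^k(t)$ given $Z$ is therefore
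\[
g(t\Lambda_j)\prod_l(\Lambda_l/\Lambda_j)^{k_l}
=g(t\Lambda_j)\exp\Big(\sum_lk_l\Delta_{jl}^\top\beta+v^\top Z\Big),\qquad v=k-|k|e_j .
\]
The Cameron--Martin formula, which also holds for singular $\Sigma$, reads
$\Esp[e^{v^\top Z}f(Z)]=e^{v^\top\Sigma v/2}\,\Esp f(Z+\Sigma v)$.
To conclude, note that $(\Sigma v)_j=\sum_lk_l\rho_{jl}$ and that
$\operatorname{Cov}(Z_l-Z_j,Z_m-Z_j)=\rho_{lm}-\rho_{lj}-\rho_{jm}$.
\end{proof}

\subsection{Estimability from partial observations}

Fix $M\ge3$ and $\epsilon>0$. We assume that the entries of $x_{ij}$, $\beta$, $\gamma$ and $\Sigma$ lie in $[-M,M]$. A site is \emph{informative} if $|a_i|\le M$ and $|b_i|\le M$. We do not know which sites are informative, and the effects of the other sites are unrestricted. Let
\[
R_r=\frac1n\sum_{\substack{i\text{ informative}\\|\Oi|\ge r}}\ \sum_{j,l\in\Oi}\Delta_{ijl}\Delta_{ijl}^\top .
\]
We use the following assumptions.
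\begin{description}
\item[\mbox{[A1]}] Each pattern of $\Dcal$ is followed by at least $\epsilon n$ informative sites.
\item[\mbox{[A2]}] $R_2\succeq\epsilon I$.
\item[\mbox{[A3]}] $R_3\succeq\epsilon I$.
\end{description}
[A1] excludes, for instance, a species that is absent everywhere. [A2] and [A3] are within-site rank conditions, and [A3] implies [A2]. Until Section~\ref{sec:low}, $c$ and $C$ are positive constants that depend only on $(p,d,M,\epsilon)$.

\begin{theorem}[Estimation]\label{th:up}
Assume Model~\ref{mod} and [A1]. The estimators of Section~\ref{sec:inf} satisfy the following.
\begin{enumerate}
\item[(i)] Under [A2], $\Esp|\widehat\alpha-\alpha|^2\le C/n$. Moreover, $\widehat\beta$ is asymptotically normal.
\item[(ii)] Under [A3], $\Esp|(\widehat\alpha,\widehat\gamma)-(\alpha,\gamma)|^2\le C/n$. Moreover, $(\widehat\beta,\widehat\gamma)$ is asymptotically normal.
\item[(iii)] Under [A2], $\Esp|\check\gamma-\gamma|^2\le n^{-1}e^{C\sqrt{\log n}}$ for $n\ge2$.
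\end{enumerate}
Asymptotic normality means that each nonzero linear combination, centred at its true value and divided by the standard error of Section~\ref{sec:ci}, converges in law to $\Ncal(0,1)$, uniformly over the parameters and the site effects.

Part (i) holds for arbitrary laws of the $U_i$, independent of $(Z_i,N_i)$, provided that $\Prob(U_{ij}=U_{il}=1)\ge\epsilon$ for $j,l\in\Oi$ at informative sites.
\end{theorem}

We now specialise to \emph{year effects}: $x_{ij}^\top\beta=\beta_j$ and $x_{ij}^\top\gamma=\gamma_j$, with $\beta_1=\gamma_1=0$. Let $G_r$ be the graph on $[p]$ that joins two years when they lie in a common pattern of size at least $r$. Fix the patterns of the sites so that each pattern of $\Dcal$ is followed by at least $2\epsilon n$ sites. Define
\[
\mathcal R_n(\gamma)=\inf_{\widehat\gamma}\ \sup\ \big(\Esp|\widehat\gamma-\gamma|^2\big)^{1/2},
\]
where the supremum is over the parameters and all site effects satisfying [A1]. Define $\mathcal R_n(\beta)$ in the same way.

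\begin{theorem}[Minimax rates for every design]\label{th:rate}
If $G_2$ is not connected, neither $\beta$ nor $\gamma$ is identifiable. If $G_2$ is connected, then $\mathcal R_n(\beta)\asymp n^{-1/2}$, and:
\begin{enumerate}
\item[(i)] if $G_3$ is connected, $\mathcal R_n(\gamma)\asymp n^{-1/2}$;
\item[(ii)] if $G_3$ is not connected, then for large $n$,
\[
n^{-1/2}e^{c\sqrt{\log n}}\le\mathcal R_n(\gamma)\le n^{-1/2}e^{C\sqrt{\log n}} .
\]
\end{enumerate}
The lower bound in (ii) holds even when $\beta$ and $\Sigma$ are known, for any $\Sigma$ with distinct diagonal entries. The constant $c$ then depends on $(\beta,\Sigma)$.
\end{theorem}

\paragraph{Illustration.}
Suppose that each site is followed over a window of consecutive years and that all windows are used. To recover a covariance of rank $q$, the banded example of \cite{B26} uses windows of $q+1$ years. For trends, the rank plays no role. Windows of three years give both trends at the parametric rate. Windows of two years give the abundance trend at that rate, but lose a factor larger than any power of $\log n$ on the presence trend.

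\section{Inference}\label{sec:inf}

\subsection{Failure of the variational estimator}

The estimator of \cite{B26} maximises the evidence lower bound (ELBO), treating the site effects as parameters. It inherits the factor two of the fixed-effects logit model \cite{A73}.

\begin{proposition}\label{prop:vem}
Take year effects, $p=2$, two visits per site and $(a_i,b_i)=(0,b)$. Profile the ELBO over the site effects and the variational parameters. Let $\widetilde\gamma_2$ come from a maximiser over $(\beta_2,\gamma_2,\mathbf C)$ with entries in $[-3M,3M]$. For every $\eta>0$ and every large enough $b$,
\[
\Prob(|\widetilde\gamma_2-2\gamma_2|\le\eta)\to1\qquad(n\to\infty).
\]
\end{proposition}

The proof is in Appendix~\ref{app:vem}.

\subsection{Estimating equations}

Let $\Kcal$ be the box in which every coordinate of the parameter lies in $[-3M,3M]$. The true value is at distance at least $M$ from its boundary. Put $u_0=-6M-1$. For $u\le u_0$ and $\alpha$ in the box, define
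\[
D_{ij}^k(u;\alpha)=e^{-\kappa_{ij}^k(\alpha)}\;T_{ij}^k\Big(\exp\big(u-\textstyle\sum_lk_l\rho_{jl}\big)\Big).
\]
The argument of $T_{ij}^k$ is below $1/2$. We write $0,l,ll,lm$ for $k=0,e_l,2e_l,e_l+e_m$. At the true $\alpha$, Proposition~\ref{prop:mom} gives, for distinct $j,l,m\in\Oi$,
\begin{equation}\label{eq:means}
\begin{aligned}
\Esp D_{ij}^0&=\pi_{ij}\,h_{ij}(u),\qquad
\Esp D_{ij}^l=\Esp D_{ij}^{ll}=\pi_{ij}\pi_{il}\,h_{ij}(u),\\
\Esp D_{ij}^{lm}&=\pi_{ij}\pi_{il}\pi_{im}\,h_{ij}(u).
\end{aligned}
\end{equation}

\paragraph{Abundance.}
For $(j,l)\in\Qcal$, $u\in[u_0-1,u_0]$ and $w\in[0,1]^d$, set
\[
\Psi_i^{\rm ab}(\alpha)(j,l,u,w)=\mathbf 1\{j,l\in\Oi\}\;e^{w^\top\Delta_{ijl}}\,(D_{ij}^{ll}-D_{ij}^l)(u;\alpha).
\]
We view $\Psi_i^{\rm ab}(\alpha)$ as an element of the $L^2$ space of these indices.

\paragraph{Presence.}
Summing over the ordered triples of distinct years in $\Oi$, set
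\[
\Psi_i^{\rm pr}(\alpha,\gamma)=\sum_{j,l,m}\Delta_{iml}\Big\{(D_{ij}^l-D_{ij}^{lm})-e^{\Delta_{iml}^\top\gamma}(D_{ij}^m-D_{ij}^{lm})\Big\}(u_0;\alpha).
\]
The anchor $j$ supplies the common weight, and the years $l,m$ supply the odds ratio. By \eqref{eq:means} and the identity $\pi_{il}(1-\pi_{im})=e^{\Delta_{iml}^\top\gamma}\pi_{im}(1-\pi_{il})$, both functions have mean zero \emph{at each site}.

\paragraph{The estimator.}
For Theorem~\ref{th:up}(i), let $\theta=\alpha$ and $\Psi_i=\Psi_i^{\rm ab}$. For (ii), let $\theta=(\alpha,\gamma)$ and $\Psi_i=(\Psi_i^{\rm ab},\Psi_i^{\rm pr})$. With $\bar\Psi=n^{-1}\sum_i\Psi_i$, we take a measurable choice of
\[
\widehat\theta\in\arg\min_{\theta'\in\Kcal}\|\bar\Psi(\theta')\| .
\]
This requires no integration over latent variables. Sites with only zeros contribute nothing, so restricting the data to sites where the species was recorded, as in \cite{B26}, does not change $\widehat\theta$.

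\subsection{Rate of convergence}

\begin{lemma}\label{lem:mom}
For all $r,r'\ge0$, the quantity $\Esp\sup_{\alpha'}|\partial_{\alpha}^rD_{ij}^k(u;\alpha')|^{r'}$ is bounded uniformly in $u\le u_0$, $a_i$ and $b_i$.
\end{lemma}

\begin{proof}
Drop $i$ and assume $r'\ge1$. The statistic $T_j^k$ vanishes if $Y_j=0$. Otherwise $Y_j=N_j$, and for $t\le1/2$,
\[
|(t\partial_t)^rT_j^k(t)|\le C_r(1+tN_j)^{3+r}e^{-tN_j}\prod_l(tN_l)^{k_l}
\le C_r'\,e^{-tN_j/2}\prod_l(1+tN_l)^{k_l}.
\]
As $\alpha'$ varies in the box, $t$ varies by a bounded factor. It suffices to bound the moments of the right-hand side at the smallest $t$. Given $Z$, its $r'$-th moment is at most a constant times
\[
e^{-t\Lambda_j/4}\prod_l(1+t\Lambda_l)^{r'k_l}.
\]
Now $1+t\Lambda_l\le(1+t\Lambda_j)(1+\Lambda_l/\Lambda_j)$. The powers of $1+t\Lambda_j$ are absorbed by the exponential, and $\Lambda_l/\Lambda_j$ is log-normal with a law that does not involve $b_i$.
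\end{proof}

By Sobolev's inequality on $\Kcal$, a supremum norm is bounded by the $L^2(\Kcal)$ norms of finitely many derivatives. Variances of independent Hilbert-valued summands add. Hence Lemma~\ref{lem:mom} gives
\begin{equation}\label{eq:unif}
\Esp\sup_{\theta'\in\Kcal}\big\|\partial^r(\bar\Psi-\Esp\bar\Psi)(\theta')\big\|^2\le C/n,\qquad r=0,1,2,
\end{equation}
and shows that the derivatives of $\Esp\bar\Psi$ are bounded.

\begin{lemma}\label{lem:sep}
In cases (i) and (ii) of Theorem~\ref{th:up}, $\|\Esp\bar\Psi(\theta')\|\ge c|\theta'-\theta|$ for all $\theta'\in\Kcal$.
\end{lemma}

\begin{proof}
\emph{Abundance.} Let $\mathbb B=[-2M,2M]^d$. On $\mathbb B\times(0,\infty)$, consider the sub-probability measures
\[
P_{jl}=\frac1n\sum_{i:\,j,l\in\Oi}\Prob(U_{ij}=U_{il}=1)\;\delta_{\Delta_{ijl}}\otimes\operatorname{Law}(\Lambda_{ij}).
\]
By [A1] and [A2], there is a fixed compact interval $J\subset(0,\infty)$ such that
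\begin{equation}\label{eq:class}
P_{jl}(\mathbb B\times J)\ge c\ \text{ for all }(j,l)\in\Qcal,\qquad
\sum_{(j,l)\in\Qcal}\int_{\mathbb B\times J}zz^\top dP_{jl}(z,\lambda)\succeq cI .
\end{equation}
The families of sub-probability measures that satisfy \eqref{eq:class} form a compact set for the vague topology.

Write $\alpha-\alpha'=\delta=(\delta_\beta,(\delta_{jl}))$ and
$\ell_r(z)=rz^\top\delta_\beta-\frac{r^2}2(\delta_{jl}+\delta_{lj})$.
By Proposition~\ref{prop:mom}, the $(j,l,u,w)$ coordinate of $\Esp\bar\Psi^{\rm ab}(\alpha')$ is
\begin{equation}\label{eq:pop}
\int e^{w^\top z}\Big\{e^{\ell_2(z)}g(e^{u+2\delta_{jl}}\lambda)-e^{\ell_1(z)}g(e^{u+\delta_{jl}}\lambda)\Big\}\,dP_{jl}(z,\lambda).
\end{equation}
The integrand and its $\delta$-derivatives vanish as $\lambda\to0$ or $\infty$. So \eqref{eq:pop} and its derivatives are jointly continuous in $(P,\delta,u,w)$. If the bound $\|\Esp\bar\Psi^{\rm ab}(\alpha')\|\ge c|\delta|$ failed for every $c$, compactness would give a family $P$ satisfying \eqref{eq:class} for which one of the following holds:
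\begin{enumerate}
\item[(a)] \eqref{eq:pop} vanishes identically for some $\delta\ne0$;
\item[(b)] its derivative at $0$ vanishes identically in some direction $\delta\ne0$.
\end{enumerate}
The expression is analytic in $u$, so the vanishing extends to all $u\in\R$. By uniqueness of Laplace transforms, $e^{w^\top z}$ may then be replaced by any continuous function $f(z)$.

In case (a), integrate over $u\in\R$. Since $\int g(e^u\lambda)\,du=2$ for every $\lambda$, we get $\ell_2=\ell_1$, $P_{jl}$-almost everywhere. Now take $f=e^{-\ell_1}$. The function $h(u)=\int g(e^u\lambda)\,dP_{jl}$ satisfies $h(u+2\delta_{jl})=h(u+\delta_{jl})$. It is positive and integrable, so it is not periodic, and $\delta_{jl}=0$.

In case (b), the identity is
\[
\int f(z)\big\{(\ell_2-\ell_1)(z)+\delta_{jl}\,\partial_u\big\}g(e^u\lambda)\,dP_{jl}=0 .
\]
Integrating over $u$ again gives $\ell_2=\ell_1$ almost everywhere. Then $\delta_{jl}h'=0$, so $\delta_{jl}=0$.

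In both cases all the $\delta_{jl}$ vanish, so $z^\top\delta_\beta=\ell_2-\ell_1=0$ almost everywhere. By \eqref{eq:class}, $\delta_\beta=0$. This contradicts $\delta\neq0$.

\emph{Presence.} At the true $\alpha$,
\[
\Esp\bar\Psi^{\rm pr}(\alpha,\gamma')=\frac1n\sum_i\sum_{j,l,m}\Delta_{iml}\big(e^{\Delta_{iml}^\top\gamma}-e^{\Delta_{iml}^\top\gamma'}\big)\,\pi_{ij}\pi_{im}(1-\pi_{il})\,h_{ij}(u_0).
\]
Take the inner product with $\gamma-\gamma'$. Every term is nonnegative, and a term from an informative site is at least $c\{\Delta_{iml}^\top(\gamma-\gamma')\}^2$. By [A3] and the Lipschitz bound in $\alpha'$,
\[
|\Esp\bar\Psi^{\rm pr}(\alpha',\gamma')|\ge c|\gamma'-\gamma|-C|\alpha'-\alpha| .
\]
Together with the abundance bound, this proves the lemma.
\end{proof}

Since $\|\bar\Psi(\widehat\theta)\|\le\|\bar\Psi(\theta)\|$ and $\Esp\bar\Psi(\theta)=0$, Lemma~\ref{lem:sep} gives
\[
c|\widehat\theta-\theta|\le2\sup_{\Kcal}\|\bar\Psi-\Esp\bar\Psi\| .
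\]
The risk bounds in Theorem~\ref{th:up}(i) and (ii) follow from \eqref{eq:unif}.

\subsection{Confidence intervals}\label{sec:ci}

Let $H=\partial\,\Esp\bar\Psi(\theta)$, with adjoint $H^*$. Lemma~\ref{lem:sep} implies $H^*H\succeq cI$. Put
\[
\psi_i=-(H^*H)^{-1}H^*\Psi_i(\theta),\qquad V=\frac1n\sum_i\Esp\,\psi_i\psi_i^\top .
\]
Define $\widehat\psi_i$ by replacing $\theta$ with $\widehat\theta$ and $H$ with $\partial\bar\Psi(\widehat\theta)$. Let $\widehat V=n^{-1}\sum_i\widehat\psi_i\widehat\psi_i^\top$. The standard error of $e^\top\widehat\theta$ is $(e^\top\widehat Ve/n)^{1/2}$.

\begin{proof}[Proof of asymptotic normality]
All limits below are uniform. With probability tending to one, $\widehat\theta$ is interior, so $\partial\bar\Psi(\widehat\theta)^*\bar\Psi(\widehat\theta)=0$. A Taylor expansion and \eqref{eq:unif} give
\[
\widehat\theta-\theta=\frac1n\sum_i\psi_i+O_P(1/n).
\]
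The $\psi_i$ are independent and centred, with bounded fourth moments. Lemma~\ref{lem:mom} also gives $\widehat V-V\to0$ in probability. By Lyapunov's theorem, it remains to prove $e^\top Ve\ge c$ for each unit vector $e$ supported on the coordinates of $\beta$ and $\gamma$.

Keep the function $\psi_i$ fixed, and let $\dot m_i$ be the derivative of $\Esp[e^\top\psi_i]$ when the true parameter moves in the direction $e$. Each $\Psi_i$ is unbiased at every parameter value, so
\[
\dot m_i=e^\top(H^*H)^{-1}H^*\,\Esp[\partial\Psi_i(\theta)]\,e,\qquad\text{and hence}\qquad\frac1n\sum_i\dot m_i=1 .
\]
Both $g(x)$ and $|xg'(x)|$ are at most $C\min(x,1/x)$. Proposition~\ref{prop:mom} therefore gives $|\dot m_i|\le Ce^{-|b_i|}$. For a large enough constant $B$, the sites with $|b_i|\le B$ thus contribute at least $1/2$ to the average.

At these sites, the Fisher information of $(U_i,Z_i,N_i)$ in the direction $e$ is bounded. The Cram\'er--Rao inequality gives $\dot m_i^2\le C\operatorname{Var}(e^\top\psi_i)$. By Cauchy--Schwarz, $e^\top Ve\ge c$.
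\end{proof}

The slope and change-of-slope statistics of \cite{B26} are linear in the year effects. Computed from $\widehat\theta$ and $\widehat V$, they therefore give asymptotically valid tests.

\subsection{Presence from two visits}

With two visits, each year has to serve as an anchor in turn. The weights $h_{ij}$ and $h_{il}$ are not translates of each other when $\sigma_{jj}\ne\sigma_{ll}$. We make them nearly equal by Gaussian smoothing in $u$.

For $L\ge1$, let $\varphi_{ijl}$ be the density of
$\Ncal\big(-L-x_{ij}^\top\beta,\ 4M+\tfrac12(\rho_{jl}-\rho_{lj})\big)$.
Its variance lies in $[M,7M]$ on the box. Define
\begin{align*}
B_{ijl}(\alpha)&=\int_{-\infty}^{u_0}(D_{ij}^0-D_{ij}^l)(u;\alpha)\,\varphi_{ijl}(u)\,du,\\
\Phi(\alpha,\gamma)&=\frac1n\sum_i\sum_{j\ne l\in\Oi}\Delta_{ijl}\big\{B_{ilj}(\alpha)-e^{\Delta_{ijl}^\top\gamma}B_{ijl}(\alpha)\big\}.
\end{align*}
Let $\check\gamma$ minimise $|\Phi(\widehat\alpha,\cdot)|$ on the box, where $\widehat\alpha$ is the estimator of part (i).

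\begin{proof}[Proof of Theorem~\ref{th:up}(iii)]
At the true parameter, $\rho_{jl}-\rho_{lj}=\sigma_{ll}-\sigma_{jj}$. If $\xi$ has density $\varphi_{ijl}$ and is independent of the data, then
\[
\xi+\log\Lambda_{ij}\sim\Ncal\big(b_i-L,\ 4M+\tfrac12(\sigma_{jj}+\sigma_{ll})\big),
\]
which is symmetric in $(j,l)$. So $\bar h_{ijl}=\Esp g(e^\xi\Lambda_{ij})$ equals $\bar h_{ilj}$. It is at least $ce^{-3L}$ at informative sites. Since $g$ is bounded and $\Prob(\xi>u_0)\le Ce^{-cL^2}$, \eqref{eq:means} gives
\[
\Esp B_{ijl}(\alpha)=\pi_{ij}(1-\pi_{il})\,\bar h_{ijl}+O(e^{-cL^2}).
\]
Let $\Phi_0(\gamma')$ be $\Phi(\alpha,\gamma')$ with each $B_{ijl}$ replaced by this main term. Then $\Phi_0(\gamma)=0$. The inner-product argument of Lemma~\ref{lem:sep}, with [A2], gives $|\Phi_0(\gamma')|\ge ce^{-3L}|\gamma'-\gamma|$.

The derivatives of $\varphi_{ijl}$ have $L^1$ norms bounded uniformly in $L$. So Lemma~\ref{lem:mom} extends to $B_{ijl}$, and \eqref{eq:unif} extends to $\Phi$. With part (i), this yields
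\[
\Esp\sup_{\gamma'}|\Phi(\widehat\alpha,\gamma')-\Phi_0(\gamma')|^2\le C(n^{-1}+e^{-cL^2}).
\]
Hence $\Esp|\check\gamma-\gamma|^2\le Ce^{6L}(n^{-1}+e^{-cL^2})$. Take $L$ to be a large enough multiple of $\sqrt{\log n}$.
\end{proof}

\paragraph{Origin of the loss.}
Suppose that $n^{-1}\sum_ie^{4b_i}$ is bounded. We may then replace $B_{ijl}$ with
\[
(Y_{ij})_2\,e^{-2x_{ij}^\top\beta+\rho_{jl}-\rho_{lj}}-Y_{ij}Y_{il}\,e^{-(x_{ij}+x_{il})^\top\beta-(\rho_{jl}+\rho_{lj})/2},
\]
whose mean is exactly $\pi_{ij}(1-\pi_{il})e^{2b_i+\sigma_{jj}+\sigma_{ll}}$. The same proof then gives the rate $n^{-1/2}$. The loss with two visits is thus caused by a few very large sites, as found in gregarious species.

\section{Limits of inference on presence}\label{sec:low}

\subsection{The price of a missing third visit}

Consider two years, relabelled $1$ and $2$, with latent variances $\sigma_1^2>\sigma_2^2\ge0$. Constants may now depend on these variances and on $\beta$. For a finite signed measure $\nu$ on $\R$, with total variation $\|\nu\|$, put
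\[
K_j\nu(y)=\int\Prob(N_j=y\mid b)\,\nu(db).
\]
Let $\mu$ be the law of the sum of a standard exponential variable and an independent standard Gaussian variable. The key step is a signed population of sites that looks like $\mu$ in year 1 and is almost invisible in year 2.

\begin{lemma}\label{lem:key}
For all large $L$, there is a signed measure $\nu$ with $\|\nu\|\le e^{CL^2}$ such that
\[
|K_1\nu(y)-K_1\mu(y)|+|K_2\nu(y)|\le e^{-cL}\,y^{-13/8}\qquad\text{for all }y\ge1 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:key}. We use this measure to hide a change in the presence trend.

\begin{lemma}\label{lem:two}
Let $L$ be large and $0<\delta\le e^{-C_0L^2}$, for a suitable constant $C_0$. Let $\gamma=(0,0)$, and let $\gamma'$ be $(\delta,0)$ or $(0,\delta)$. There are laws $G,G'$ of $(a,b)$, each giving mass at least $3/4$ to $[-3,3]^2$, such that the laws $P$ and $P'$ of $(Y_1,Y_2)$ under $(\gamma,G)$ and $(\gamma',G')$ satisfy
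\[
\chi^2(P',P)\le C\delta^2e^{-cL}.
\]
\end{lemma}

\begin{proof}
For a law $G$ and $k=0,1,2$, let $m_k(db)=\Prob(U_1+U_2=k,\ b\in db)$. Given $U_1+U_2=1$, the species is present in year 1 with probability $\varpi=\expit(\gamma_1-\gamma_2)$, whatever $(a,b)$. The law of the counts therefore depends only on $(m_0,m_1,m_2,\varpi)$. Here $\varpi=1/2$ and $\varpi'=1/2+\eta$, with $|\eta|\le\delta$.

\emph{Construction.} Put $r=e^{-L}$, $\nu_*=|\nu|/\|\nu\|$ and $\bar\mu=(1-r)\mu+r\nu_*$. Under $G$, let $a$ be uniform on $\{-1,0,1\}$ and independent of $b\sim\bar\mu$. Then $m_k=q_k\bar\mu$ with fixed $q_k>0$. We want $G'$ to produce
\[
m_0'=m_0-q_1\eta\zeta,\qquad m_1'=m_1+q_1\eta\zeta,\qquad m_2'=m_2,\qquad
\text{where }\ \zeta=\frac{1-r}{1-\varpi'}\Big(\mu-\frac\nu{\varpi'}\Big).
\]
The $3\times3$ matrix with entries $\Prob(U_1+U_2=k\mid a)$, for $a\in\{-1,0,1\}$, is a rescaled Vandermonde matrix. It is invertible, smooth in $\gamma$, and its columns sum to one. Solving for the three measures $G'(\{a\}\times db)$ gives densities
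\[
\tfrac13+O\big(\delta(1+\|\nu\|/r)\big)
\]
with respect to $\bar\mu$, and these densities sum to one. They are positive if $C_0$ is large. Under both laws $b\sim\bar\mu$, and $\mu([-3,3])>0.9$. This gives the mass condition.

\emph{Distance.} The laws $P$ and $P'$ agree where both counts are positive. For $y\ge1$, direct substitution gives
\begin{align*}
(P'-P)(y,0)&=q_1\eta\Big\{\frac{1-r}{1-\varpi'}K_1(\mu-\nu)(y)+rK_1\nu_*(y)\Big\},\\
(P'-P)(0,y)&=-q_1\eta\Big\{\frac{1-r}{\varpi'}K_2\nu(y)+rK_2\nu_*(y)\Big\}.
\end{align*}
When $b\sim\mu$, the density of $\log\Lambda_j$ is at least $ce^{-x}$ on $x\ge0$. Hence
\[
K_j\mu(y)\ge\frac c{y!}\int_1^\infty\lambda^{y-2}e^{-\lambda}\,d\lambda\ge c'y^{-2}.
\]
So $P(y,0)\ge c\{y^{-2}+rK_1\nu_*(y)\}$, and likewise for $P(0,y)$. By Lemma~\ref{lem:key}, these cells contribute at most
\[
C\delta^2\Big(e^{-2cL}\sum_{y\ge1}y^{-5/4}+r\Big)
\]
to $\chi^2$. Finally, $P(0,0)\ge q_0$, and $(P'-P)(0,0)$ is minus the sum of the other differences. By Cauchy--Schwarz, this cell contributes at most $1/q_0$ times the same bound.
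\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
If $G_2$ is not connected, take a component that does not contain year 1. A small shift of $\beta$ or $\gamma$ on this component is cancelled by the opposite shift of the effects of its sites.

If $G_r$ is connected, [A1] bounds $R_r$ below by $\epsilon$ times the Laplacian of $G_r$ with its first row and column removed. This matrix is positive definite, so the upper bounds follow from Theorem~\ref{th:up} with a smaller $\epsilon$. The lower bounds of order $n^{-1/2}$ follow from the usual two-point argument with $a_i=b_i=0$. Indeed, a change of size $\delta$ in $\beta$ or $\gamma$ gives a Kullback--Leibler divergence $O(n\delta^2)$, even for the complete data.

Now suppose that $G_3$ is not connected, and let $S$ be a component of $G_3$ that does not contain year 1. We compare $\gamma=0$ with $\gamma'=\delta\mathbf 1_S$. The site effects are drawn independently, as follows.
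\begin{itemize}
\item If $\Oi\cap S=\emptyset$, take $(a_i,b_i)=(0,0)$ under both hypotheses.
\item If $\Oi\subset S$, take $(0,0)$ under $\gamma$ and $(-\delta,0)$ under $\gamma'$.
\item Otherwise $\Oi$ has exactly two years, since a larger pattern lies within one component of $G_3$. Take the laws of Lemma~\ref{lem:two}.
\end{itemize}
In the first two cases, the counts have the same law under both hypotheses.

Let $c_1$ be the smallest exponent $c$ given by Lemma~\ref{lem:two} over the patterns. Take $L=c_2\sqrt{\log n}$ and $\delta=n^{-1/2}e^{c_1L/4}$, with $c_2$ small enough that $\delta\le e^{-C_0L^2}$ for large $n$. The sum over sites of the $\chi^2$ divergences is $O(e^{-c_1L/2})$. The total variation distance between the two laws of the data therefore tends to zero.

Under both hypotheses, [A1] holds with probability tending to one, by the law of large numbers. For any estimator, there is thus a fixed choice of site effects satisfying [A1] under which the error is at least $\delta/2$ with probability at least $1/2-o(1)$.
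\end{proof}

\subsection{A latent layer in the presence part}

The discussion of \cite{B26} names the absence of a latent variable in the presence part as a limitation. Consider year effects with
\[
\logit\Prob(U_{ij}=1\mid V_i)=a_i+\gamma_j+V_{ij},\qquad V_i\sim\Ncal(0,\mathbf F\mathbf F^\top).
\]
Here $V_i$ is independent of $Z_i$, and the $U_{ij}$ are independent given $V_i$. Theorem~\ref{th:up}(i) still applies to the abundance trend. For the presence trend, there is an obstruction of the type found in \cite{C10}, for every number of years.

\begin{proposition}\label{prop:layer}
Let $p\ge2$ and $q\ge1$. For Lebesgue-almost every $\mathbf F\in\R^{p\times q}$ and every $\gamma$, there is a law of $a_i$ on $[-M,M]$ with the following property. Every $\gamma'$ near $\gamma$, combined with a suitable law of $a_i$ on $[-M,M]$, gives the same distribution of $U_i$.
\end{proposition}

So $\gamma$ is not identifiable, even if $\mathbf F$ is known, every year is visited and presence is observed directly. The proof is in Appendix~\ref{app:layer}.

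\section{Discussion}

Site effects in both parts of the ZI-PLN model can be removed exactly. The resulting inference needs neither the rank of the latent covariance nor a model for the differences between sites. What it requires of the design can be checked on the table of visits: pairs of visits must connect the years for abundance, and triples for presence at the parametric rate.

The results have limits. They concern trends and covariate effects, and not the imputation of individual counts. The constant in Lemma~\ref{lem:sep} comes from compactness and is not explicit. We have not optimised the estimating equations or studied them numerically, and we claim optimal rates only, not efficiency. The exact constant in the exponent of Theorem~\ref{th:rate}(ii) remains open. Proposition~\ref{prop:layer} does not cover a latent layer shared by presence and abundance.

\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

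In this appendix $s,z,w$ are complex, $t=\im s$, and $\int_{(x)}$ is the upward integral along the vertical line with real part $x$. Let $\widehat\nu(s)=\int e^{sb}\nu(db)$. Then $\widehat\mu(s)=e^{s^2/2}/(1-s)$ for $\re s<1$.

For $y\ge1$, Mellin inversion gives $\lambda^ye^{-\lambda}=\frac1{2\pi i}\int_{(5/8)}\Gamma(y-s)\lambda^s\,ds$. If $\int e^{5b/8}\,|\nu|(db)<\infty$, Fubini's theorem yields
\begin{equation}\label{eq:mellin}
K_j\nu(y)=\frac1{2\pi i}\int_{(5/8)}\widehat\nu(s)\,e^{\beta_js+\sigma_j^2s^2/2}\,\frac{\Gamma(y-s)}{y!}\,ds .
\end{equation}
We construct $\widehat\nu$ close to $\widehat\mu$ on this line, with zeros that cancel the poles of $\Gamma(y-s)$. For year 2, the contour can then be moved far to the right. We use the standard bound
\begin{equation}\label{eq:gamma}
|1/\Gamma(1-s)|\le\exp\{C(1+|s|)\log(2+|s|)\},
\end{equation}
and the identity $\int e^{-A(t-t')^2-Bt'^2}dt'=\sqrt{\pi/(A+B)}\;e^{-ABt^2/(A+B)}$.

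\paragraph{Step 1: an auxiliary function.}
Choose $0<\tau\le1/40$ such that $\omega:=\sigma_2^2+2\tau<\sigma_1^2$. Define
\[
f(z)=\widehat\mu(z)\,\Gamma(1-z)\,e^{\omega z^2/2},\qquad
E(w)=\exp\Big\{\tau\Big(\frac{Lw}4+\frac{w^3}{2L}-\frac{w^4}{48L^2}\Big)\Big\}.
\]
The function $f$ is holomorphic on $\re z<1$. On $-2\le\re z\le7/8$, it satisfies
\[
|f(z)|\le Ce^{-(\omega+1)(\im z)^2/2}.
\]
For $w=x+iv$, we have $\re w^3=x^3-3xv^2$ and $-\re w^4\le6x^2v^2-v^4$. For $L\ge1$ and any $A>0$, it follows that
\begin{align}
|E(w)|&\le e^{C_AL^2-Av^2}&&\text{if }|x|\le2L,\label{eq:Ea}\\
|E(w)|&\le e^{-\tau L/16+v^2/L}&&\text{if }x=-1/4,\label{eq:Eb}\\
|E(w)|&\le e^{\tau(3L^2/4-11v^2/8)}&&\text{if }x=L.\label{eq:Ec}
\end{align}
Set
\[
I_x(s)=\frac1{2\pi i}\int_{(x)}f(z)\,\frac{E(s-z)}{s-z}\,dz,
\]
and let $F=I_{-2}$, which is holomorphic on $\re s>-2$. Since $E(0)=1$, the residue theorem gives
\begin{equation}\label{eq:res}
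F=f+I_{7/8}\ \text{ on }-2<\re s<\tfrac78,\qquad F=I_{7/8}\ \text{ on }\re s>\tfrac78 .
\end{equation}

\paragraph{Step 2: the measure.}
Consider the strip $-1\le\re s\le L+1$, with $L\ge3$. Applying \eqref{eq:Ea} with a large $A$ to $I_{-2}$ gives
\begin{equation}\label{eq:F}
|F(s)|\le e^{CL^2-(\omega+1/2)t^2/2}.
\end{equation}
By \eqref{eq:gamma}, the function
\[
W(s)=e^{-\omega s^2/2}\,F(s)/\Gamma(1-s)
\]
is then bounded on the strip by $e^{C'L^2-t^2/8}$. Let $\nu$ have density
\[
b\mapsto\frac1{2\pi i}\int_{(x)}W(s)e^{-sb}\,ds .
\]
This does not depend on $x\in[-1,1]$, and it is real because $W(\bar s)=\overline{W(s)}$. Taking $x=\pm1$ bounds it by $e^{CL^2-|b|}$. Hence $\|\nu\|\le e^{CL^2}$. By Fourier inversion, $\widehat\nu=W$ on $|\re s|<1$, and \eqref{eq:mellin} applies.

\paragraph{Step 3: year 1.}
On $\re s=5/8$, \eqref{eq:res} gives
\[
\widehat\nu(s)-\widehat\mu(s)=e^{-\omega s^2/2}\,I_{7/8}(s)/\Gamma(1-s).
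\]
By \eqref{eq:Eb} and $(t-t')^2\le2t^2+2t'^2$, we have $|I_{7/8}(s)|\le Ce^{-\tau L/16+2t^2/L}$ for large $L$. Also,
\[
|\Gamma(y-s)|/y!\le\Gamma(y-5/8)/y!\le Cy^{-13/8}.
\]
In \eqref{eq:mellin}, the Gaussian factors combine to $|e^{(\sigma_1^2-\omega)s^2/2}|\le Ce^{-(\sigma_1^2-\omega)t^2/2}$. For large $L$, this dominates both $e^{2t^2/L}$ and \eqref{eq:gamma}. Therefore
\[
|K_1\nu(y)-K_1\mu(y)|\le Ce^{-\tau L/16}\,y^{-13/8}.
\]

\paragraph{Step 4: year 2.}
Here the integrand of \eqref{eq:mellin} is $F(s)e^{\beta_2s-\tau s^2}Q_y(s)$, where
\[
Q_y(s)=\frac{\Gamma(y-s)}{\Gamma(1-s)\,y!}=\frac1y\prod_{m=1}^{y-1}\Big(1-\frac sm\Big)
\]
is a polynomial. By \eqref{eq:F} and $\omega\ge2\tau$, we may move the contour to $\re s=L+7/8$.

On this line, the factors with $m\le|s|^2$ have a product of modulus at most $e^{|s|(1+2\log|s|)}$. For $m>|s|^2$, since $\re s\ge3/2$,
\[
|1-s/m|^2\le1-2/m\le(1-1/m)^2 .
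\]
The product of these bounds telescopes, so $|Q_y(s)|\le y^{-2}e^{C|s|\log|s|}$.

Next use $F=I_{7/8}$ and \eqref{eq:Ec}. With $A=11\tau/8$ and $B=(\omega+1)/2\ge20\tau$, we have $AB/(A+B)\ge5\tau/4$. Thus
\[
|F(s)|\le Ce^{3\tau L^2/4-5\tau t^2/4},\qquad\text{and so}\qquad|F(s)e^{-\tau s^2}|\le Ce^{-\tau(L^2+t^2)/4}.
\]
This dominates $e^{C|s|\log|s|}$ and $|e^{\beta_2s}|$. For large $L$, we obtain $|K_2\nu(y)|\le e^{-\tau L^2/8}\,y^{-2}$. \qed

\section{Proof of Proposition~\ref{prop:vem}}\label{app:vem}

Let $J(\gamma')$ be the profiled ELBO of one site at candidate values $(\beta',\gamma',\mathbf C)$. Here $\gamma'$ denotes the effect of year 2. The variational law is a product of Bernoulli laws and of a Gaussian law $\Ncal(m,S)$ for the standard Gaussian factors. All bounds below are uniform on the box.

We always have $|J(\gamma')-J(0)|\le|\gamma'|$. If both counts are positive, or both are zero, then $J$ does not depend on $\gamma'$, as is seen by letting $a\to\pm\infty$.

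Suppose that the counts are $(0,y)$ with $y\geq2$. Let $A_j=\exp(b'+\beta_j'+\mathbf C_j^\top m+\mathbf C_j^\top S\mathbf C_j/2)$, where $b'$ is the candidate site effect and $\mathbf C_j$ is the $j$-th row of $\mathbf C$. After optimising the Bernoulli laws, the ELBO is
\[
\log\{\pi_2(1-\pi_1+\pi_1e^{-A_1})\}+R,
\]
where
\[
R=\log\frac{e^{-A_2}A_2^y}{y!}-\frac y2\,\mathbf C_2^\top S\mathbf C_2-\mathrm{KL}\{\Ncal(m,S)\,\|\,\Ncal(0,I)\}.
\]
The choice $A_2=y$, $m=0$, $S=I/y$ shows that $R^*=\sup R\ge-C\log y$. Also, $\sup_a\pi_2(1-\pi_1)=\expit(\gamma'/2)^2$. Hence
\[
J(\gamma')\ge R^*+2\log\expit(\gamma'/2).
\]
Any near-maximiser of the ELBO therefore has $R\ge-C\log y$. The three terms of $R$ are nonpositive, so each is at least $-C\log y$. For large $y$, this forces $A_2\ge y/2$, $\mathbf C_2^\top S\mathbf C_2\le1$ and $|m|^2\le C\log y$. Then $A_1\ge ye^{-C\sqrt{\log y}}\to\infty$, so
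\[
J(\gamma')=R^*+2\log\expit(\gamma'/2)+o(1)\qquad(y\to\infty).
\]
The case $(y,0)$ is symmetric, with $-\gamma'$ in place of $\gamma'$.

As $b\to\infty$, the $N_{ij}$ tend to infinity in probability. Fix any tolerance and take $b$ large. With probability tending to one as $n\to\infty$, the average of $J(\gamma')-J(0)$ over the sites is uniformly within that tolerance of
\[
2p_{01}\log\{2\expit(\gamma'/2)\}+2p_{10}\log\{2\expit(-\gamma'/2)\},
\]
where $p_{uv}=\Prob(U_{i1}=u,U_{i2}=v)$. This function is strictly concave. Since $p_{01}/p_{10}=e^{\gamma_2}$, it is maximal at $\gamma'=2\gamma_2$. \qed

\section{Proof of Proposition~\ref{prop:layer}}\label{app:layer}

Let $\Xi=\mathbf F\mathbf F^\top$. For almost every $\mathbf F$, the $\Xi_{jj}$ are distinct and, for each $j$, the sums $\sum_{l\in S}(\Xi_{jl}-\Xi_{jj})$ are distinct as $S$ ranges over the sets containing $j$. Indeed, each equality is a polynomial equation in $\mathbf F$ that is already nontrivial in rank one.

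Let $\pi_S(a)=\Prob(U_l=1\text{ for all }l\in S\mid a)$. We claim that these $2^p$ functions of $a$ are linearly independent. We have
\[
\Big|\expit(x)-\sum_{k=1}^K(-1)^{k-1}e^{kx}\Big|\le e^{(K+1)x}\qquad\text{for all }x\in\R .
\]
So for $S\ne\emptyset$, $\pi_S(a)$ has an asymptotic expansion in powers of $e^a$ as $a\to-\infty$. The coefficient of $e^{Ka}$ is $(-1)^{K-|S|}c_S(K)$, where
\[
c_S(K)=\sum_{\operatorname{supp}k=S,\ |k|=K}\exp\big(k^\top\gamma+k^\top\Xi k/2\big).
\]
The exponent is convex in $k$, so it is largest at a vertex $\mathbf 1_S+(K-|S|)e_j$. There are at most $K^p$ terms. If $j$ maximises $\Xi_{jj}$ over $S$, then as $K\to\infty$,
\[
\log c_S(K)=\frac{K^2}2\,\Xi_{jj}+K\Big\{\gamma_j+\sum_{l\in S}(\Xi_{jl}-\Xi_{jj})\Big\}+O(\log K).
\]
For distinct sets $S$, the ratio of these sequences tends to $0$ or $\infty$, so the sequences are linearly independent. Since $\pi_\emptyset=1$ is the only function with a constant term, the claim follows.

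The $\pi_S$ are analytic in $a$, so they are also independent on $[-M,M]$. By inclusion--exclusion, there are $2^p$ points $a$ in this interval at which the matrix $(\Prob(U=u\mid a))_{u,a}$ is invertible. Give these points equal weights. For $\gamma'$ near $\gamma$, the corresponding matrix is still invertible, and we can solve for the weights that produce the same law of $U$. They are positive by continuity, and they sum to one because each column does. \qed

\end{document}
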